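# Convergence of Local Consensus ADMM With a Large Fixed Penalty on Nonconvex, Manifold-Constrained Factor Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matsuka and Chung proved that the local consensus ADMM (LC-ADMM) converges exponentially for strongly convex objectives with Lipschitz gradients. They left open its convergence on nonconvex problems such as pose graph optimization (PGO). We remove convexity from their theorem and allow the variables to lie on manifolds of bounded curvature. We assume Lipschitz gradients, a feasible start, a fixed penalty above a threshold, and a proximal term on the variables that only one agent holds. Under a Polyak–Łojasiewicz inequality on a feasible sublevel set, with bounded gradients in the manifold variables, the estimates and multipliers converge exponentially. Under a general Łojasiewicz inequality, they converge to a critical point. In the strongly convex Euclidean case the added requirements drop out, and the earlier theorem is recovered. For PGO with the chordal cost, we obtain convergence from every feasible guess, at an exponential rate for almost all planar data. Near a nondegenerate local minimizer, the proximal term is unnecessary if the local updates are solved locally. Examples show that the global result fails without the proximal term or without a feasible start. The threshold may grow with the size of the network.**

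***Index Terms*—ADMM, distributed optimization, manifolds, pose graph optimization.**

## I. Introduction

In many multirobot estimation problems, each agent's measurements involve only a few of the unknowns. LC-ADMM [1], which builds on [2], exploits this structure. Every agent optimizes its own factor graph over copies of the variables it needs, and multipliers drive neighboring copies to agree.

The main convergence result for the method, [1, Th. 3], gives an exponential rate when the objective is strongly convex with a Lipschitz gradient and the constraints are affine. These hypotheses exclude problems whose unknowns contain rotations. Matsuka and Chung derive the iteration for such problems and observe convergence in simulation, but leave the proof open [1, Sec. III-C].

The difficulty lies in the multipliers. Proofs for nonconvex ADMM normally recover the multiplier from the gradient of a smooth unconstrained block. If both copies of a variable are constrained to a manifold, the optimality conditions determine only the tangential part of the multiplier. The constraints are redundant in the normal directions, so the set of optimal multipliers is unbounded. Moreover, a large normal part acts as negative curvature in an agent's subproblem.

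We show that the normal part grows at most in proportion to the distance the iterates travel, plus a term controlled by the decrease in cost. A Łojasiewicz inequality bounds that distance uniformly over large penalties. Together, these estimates close an induction that keeps the normal part small relative to the penalty at every iteration.

### A. Related Work

*1) Convex Consensus ADMM:* The proof in [1] extends that of Shi et al. [3]. Sharper rates appear in [4], [5], and Maros and Jaldén [6] require strong convexity only of the sum. All of these results concern convex Euclidean problems. We enlarge the problem class and do not improve their constants.

*2) Nonconvex ADMM:* The analyses in [7], [8], [9] use a smooth block that controls the multiplier. Neither block of our problem is of this kind. The closest results are for smooth Euclidean costs on a graph. Hong, Hajinezhad, and Zhao [10] prove stationarity, and Yi et al. [11] obtain a linear rate for a modified ADMM under a Polyak–Łojasiewicz (PL) inequality. Our potential function, the augmented Lagrangian plus a multiple of the squared residual, follows [10].

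*3) Optimization on Manifolds:* Guarantees are known for other algorithms. They include a Riemannian ADMM that smooths one block [12], decentralized methods with gossip and tracking steps [13], [14], and block coordinate and majorization methods for PGO [15], [16]. An on-manifold consensus ADMM is evaluated empirically in [17]. To our knowledge, no earlier result proves global convergence of edge-based consensus ADMM with a fixed penalty, the ordinary multiplier update, and manifold constraints on every local copy.

*4) Łojasiewicz Arguments:* Length bounds from gradient inequalities go back to [18], [19] and are standard for descent methods [20]. Josz [21] uses a uniform length bound to keep gradient descent in a bounded set. We use such a bound to control a multiplier.

### B. Summary of Contributions and Article Organization

The following results assume Lipschitz gradients and bounded curvature. Except in Corollary 1, they also need a feasible start and a sufficiently large fixed penalty.

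1) With a proximal term on unshared variables, LC-ADMM converges to a critical point under a Łojasiewicz inequality (Theorem 1) and exponentially under a PL inequality (Theorem 2). The analysis recovers [1, Th. 3] for every penalty (Corollary 1).
2) With that term, it converges on chordal PGO from every feasible guess, exponentially for almost all planar data (Corollary 2). Without the term, it converges exponentially near every nondegenerate local minimizer when the updates are solved locally (Corollary 3).

Section II states the problem, and Section III proves the general results. Section IV treats PGO and gives two counterexamples. Section V concludes.

## II. Problem Statement

The norm $\|\cdot\|$ is Euclidean (Frobenius for rotations, the operator norm for linear maps), and $\|x\|_B^2=x^\top Bx$.

### A. Motivating Example

PGO seeks poses $(R_p,t_p)\in \mathrm{SO}(d)\times\mathbb R^d$ that minimize the chordal cost

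$$\sum_{(p,q)}\omega_{pq}\|R_q-R_p\tilde R_{pq}\|^2+\tau_{pq}\|t_q-t_p-R_p\tilde t_{pq}\|^2. \tag{1}$$

The sum runs over the edges of a connected measurement graph, and the weights are positive. Each term belongs to one agent, which holds copies of both poses in it.

### B. Local Consensus Problem on Manifolds

Agents communicate over an undirected graph. Each variable $s$ lies in a closed smooth submanifold $\mathcal M_s$ of a Euclidean space. It is *flat* if $\mathcal M_s$ is the whole space and *curved* otherwise. It is *private* if only one agent holds it.

Agent $i$ holds copies $x_{is}$, collected in $x_i$. Let $x$ stack all copies, and let $\mathcal M$ be the product of their manifolds. A *link* $(i,j,s)$ is a pair of neighbors together with a variable that both hold. The problem is

$$\min_{x\in\mathcal M}\ F(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad D_ix_i=b_i\ \ \forall i,\qquad x_{is}=x_{js}\ \text{on every link}. \tag{P}$$

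*Assumption 1 (Constraints):* The holders of each variable induce a connected subgraph. Each $D_i$ acts only on flat variables. The feasible set $\mathcal N$ is nonempty.

Thus $\mathcal N$ is a manifold. We write $\operatorname{grad}F(x)$ for the projection of $\nabla F(x)$ onto its tangent space. Let $P_\xi$ be the tangent projector of $\mathcal M_s$ at $\xi$, and let $P_\xi^\perp=I-P_\xi$. For $x\in\mathcal M$, $P_x$ acts copy by copy.

*Assumption 2 (Curvature):* There is $\kappa\ge0$ such that, for all $s$ and all $\xi,\xi'\in\mathcal M_s$,

$$\|P_\xi^\perp(\xi'-\xi)\|\le\tfrac\kappa2\|\xi'-\xi\|^2,\qquad \|P_\xi-P_{\xi'}\|\le\kappa\|\xi'-\xi\|. \tag{2}$$

Flat variables allow $\kappa=0$, and every compact smooth submanifold allows some finite $\kappa$. For $\mathrm{SO}(d)$ we may take $\kappa=1$, since $P_R(X)=\frac12(X-RX^\top R)$ and $P_R^\perp(R'-R)=-\frac12R(R'-R)^\top(R'-R)$.

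*Assumption 3 (Smoothness):* On the ambient space, $\nabla F$ is $L$-Lipschitz and $F+\frac\rho2\|\cdot\|^2$ is convex, where $\rho\ge0$.

The second condition always holds with $\rho=L$.

### C. LC-ADMM Algorithm

Fix a penalty $\beta>0$ and multipliers with $w^0_{ijs}=-w^0_{jis}$. Agent $i$ obtains $x_i^{k+1}$ by minimizing, over the manifolds of its copies,

$$
\begin{aligned}
f_i(x_i)&+\frac\beta2\Big\|D_ix_i-b_i+\frac{v_i^k}{\beta}\Big\|^2+\frac\beta2\sum_{(i,j,s)}\Big\|x_{is}-\frac{x^k_{is}+x^k_{js}}2+\frac{w^k_{ijs}}\beta\Big\|^2\\
&+\frac\beta2\sum_{s\ \mathrm{private}}\|x_{is}-x_{is}^k\|^2 .
\end{aligned}\tag{3}
$$

It then sets

$$w_{ijs}^{k+1}=w_{ijs}^k+\tfrac\beta2(x_{is}^{k+1}-x_{js}^{k+1}),\qquad v_i^{k+1}=v_i^k+\beta(D_ix_i^{k+1}-b_i). \tag{4}$$

Dropping the last sum in (3) gives the iteration of [1, (8)–(10), (40)], which we call *undamped*. The two versions coincide when no variable is private.

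A global solution of (3) is not required. We allow $x_i^{k+1}$ to be *any critical point of (3) on the manifold whose value is no larger than the value at $x_i^k$*.

### D. Compact Form

Write the linear constraints as $Mx=b$, with one block row $(x_{is}-x_{js})/\sqrt2$ per link and the rows $D_ix_i$. Put $y=(\sqrt2\,w,v)$, and define $B\succeq0$ by

$$\|x\|_B^2=\tfrac12\sum_{\text{links}}\|x_{is}+x_{js}\|^2+\sum_{\text{private}}\|x_{is}\|^2 .$$

Up to a constant, the objectives (3) sum to

$$Q_k(x)=\mathcal L(x,y^k)+\tfrac\beta2\|x-x^k\|_B^2,\qquad \mathcal L(x,y)=F(x)+\langle y,Mx-b\rangle+\tfrac\beta2\|Mx-b\|^2 . \tag{5}$$

Update (4) reads $y^{k+1}=y^k+\beta(Mx^{k+1}-b)$. The matrix $K=M^\top M+B$ satisfies $I\preceq K\preceq\lambda I$, where $\lambda=\|K\|$. If $\beta>\rho$, then $Q_k$ is coercive, so an admissible update exists. Let $\sigma$ be the smallest nonzero singular value of $M$.

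## III. Mathematical Properties of LC-ADMM

Let $|v|_\infty$ be the largest norm of a block of $v$ that belongs to a curved copy, or zero if there is none. If $n$ is normal to $\mathcal M$ at $x$ and $x'\in\mathcal M$, then (2) gives

$$|\langle n,x'-x\rangle|\le\tfrac\kappa2|n|_\infty\|x'-x\|^2,\qquad \|P_{x'}n\|\le\kappa|n|_\infty\|x'-x\| . \tag{6}$$

*Definition 1 (Working Set):* Given a start $x^0\in\mathcal N$ and $y^0$, a level $\Lambda>F(x^0)$, and a radius $\Delta\in(0,\infty]$, let

$$\Omega=\{x\in\mathcal N: F(x)\le\Lambda,\ \|x-x^0\|\le\Delta\}.$$

Let $E$ and $G$ be finite constants such that $F\ge\Lambda-E$ and $|\nabla F|_\infty\le G$ on $\Omega$, and $|M^\top y^0|_\infty\le G$. Put $\Gamma=\|P_{x^0}(\nabla F(x^0)+M^\top y^0)\|$.

The global results use $\Delta=\infty$.

*Definition 2 (Łojasiewicz Inequality):* This holds on $\Omega$ if there are a finite nonempty set $\mathcal V\subset\mathbb R$, $\mu>0$, and $\theta\in[\frac12,1)$ such that

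$$\|\operatorname{grad}F(x)\|\ge\mu\operatorname{dist}(F(x),\mathcal V)^\theta\qquad\forall x\in\Omega. \tag{7}$$

We then set $J=|\mathcal V|/(1-\theta)$ and $\ell=JE^{1-\theta}/\mu$.

Inequality (7) holds whenever $F$ and $\mathcal N$ are real analytic and $\Omega$ is compact. By Łojasiewicz's theorem [18], each point $\xi$ has a neighborhood on which $\|\operatorname{grad}F\|\ge\mu_\xi|F-F(\xi)|^{\theta_\xi}$, with $\mu_\xi>0$ and $\theta_\xi\in[\frac12,1)$. Shrink these neighborhoods until $|F-F(\xi)|\le1$, and take a finite subcover. Then use the values at the centers as $\mathcal V$, the least $\mu_\xi$, and the largest $\theta_\xi$.

*Definition 3 (PL Inequality):* This holds on $\Omega$ if, for some $m>0$ and $F_*$,

$$0\le F(x)-F_*\le\|\operatorname{grad}F(x)\|^2/(2m)\qquad\forall x\in\Omega. \tag{8}$$

It is the case $\mathcal V=\{F_*\}$, $E=\Lambda-F_*$, $J=2$, $\ell=\sqrt{2E/m}$ of Definition 2. Both inequalities concern only the total cost on the feasible set.

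### A. Convergence Guarantees of LC-ADMM

Assumptions 1–3 are in force throughout. Fix $a\ge1$. The letter $C$ denotes a constant that depends only on $a,\lambda,\sigma$ and may change between occurrences. Write

$$\delta_k=x^k-x^{k-1},\quad h_k=Mx^k-b,\quad g^k=\nabla F(x^k),\quad u^k=M^\top y^k,$$

and let $P_k=P_{x^k}$ and $\mathcal L_k=\mathcal L(x^k,y^k)$. For $k\ge1$, define the residuals

$$r_k^2=\|\delta_k\|_B^2+\|h_k\|^2,\qquad e_k^2=\|\delta_k\|^2+\|h_k\|^2,$$

so that $r_k\le\sqrt\lambda\,e_k$. Criticality of the update gives

$$g^k+u^k+p^k+n^k=0,\qquad P_kn^k=0,\qquad\|p^k\|\le\sqrt\lambda\,\beta r_k, \tag{9}$$

with $p^k=\beta B\delta_k$. Setting $p^0=-P_0(g^0+u^0)$, $n^0=-P_0^\perp(g^0+u^0)$, and $r_0=\Gamma/\beta$ makes (9) true for $k=0$ as well. From $Q_k(x^{k+1})\le Q_k(x^k)$ and the multiplier update,

$$\mathcal L_{k+1}\le\mathcal L_k-\tfrac\beta2\|\delta_{k+1}\|_B^2+\beta\|h_{k+1}\|^2 . \tag{10}$$

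Let $0<\epsilon\le\min\{1/4,\sigma/2\}$; its value is fixed in Lemma 3. The lemmas assume $L\le a\beta$ and $\rho\le\epsilon\beta$. We call an index $k$ *regular* if

$$\kappa|n^k|_\infty\le\epsilon\beta\qquad\text{and}\qquad\kappa r_k\le\epsilon .$$

*Lemma 1 (Geometry of Consensus):* Let $x\in\mathcal M$ and $h=Mx-b$. There is $\hat x\in\mathcal N$ with $\|\hat x-x\|\le2\|h\|/\sigma$. Moreover, $\|P_x^\perp M^\top h\|\le\kappa\|h\|^2$. If $\kappa\|h\|\le\sigma/2$, then $\|P_xM^\top h\|\ge\sigma\|h\|/2$.

*Lemma 2 (Step and Comparison Bounds):* If $k\ge0$ is regular, then

$$e_{k+1}\le Cr_k . \tag{11}$$

If also $k\ge1$, then

$$|\mathcal L_k-F(\hat x^k)|\le C_1\beta r_k^2,\qquad\|\operatorname{grad}F(\hat x^k)\|\le C\beta r_k . \tag{12}$$

These constants depend only on $a,\lambda,\sigma$, and not on $\epsilon$.

*Lemma 3 (Descent):* There are $A$ and $\epsilon$, depending only on $a,\lambda,\sigma$, such that $\Psi_k=\mathcal L_k+A\beta r_k^2$ has the following properties. If $k\ge1$ is regular, then

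$$F(\hat x^k)+\beta r_k^2\le\Psi_k\le F(\hat x^k)+C\beta r_k^2 . \tag{13}$$

If $k+1$ is regular as well, then

$$\Psi_{k+1}\le\Psi_k-\tfrac\beta4e_{k+1}^2 . \tag{14}$$

Lemmas 1–3 are proved in the Appendix. It remains to show that every index is regular, and the next lemma is the key step.

*Lemma 4 (Drift of the Normal Multiplier):* Let $\nu_k=|P_k^\perp u^k|_\infty$. If $k\ge0$ is regular and $\hat x^k\in\Omega$, then

$$\nu_{k+1}\le\nu_k+\kappa G\,e_{k+1}+C\kappa\beta r_k^2,\qquad |n^{k+1}|_\infty\le\nu_{k+1}+G+C\beta r_k . \tag{15}$$

*Proof:* By Lemma 1 and (11), both $x^k$ and $x^{k+1}$ lie within $Cr_k$ of $\hat x^k$. Hence $|g^k|_\infty$ and $|g^{k+1}|_\infty$ are at most $G+C\beta r_k$. By (9), $P_ku^k=-P_k(g^k+p^k)$, so $|P_ku^k|_\infty\le G+C\beta r_k$.

Since $u^{k+1}=u^k+\beta M^\top h_{k+1}$, we have

$$P_{k+1}^\perp u^{k+1}=P_{k+1}^\perp P_k^\perp u^k+(P_k-P_{k+1})P_ku^k+\beta P_{k+1}^\perp M^\top h_{k+1}.$$

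We bound the three terms in $|\cdot|_\infty$. The first is at most $\nu_k$, because a projection does not increase norms. The second is at most $\kappa e_{k+1}(G+C\beta r_k)$ by (2). The third is at most $\kappa\beta e_{k+1}^2$ by Lemma 1. With (11), this proves the first inequality. The second follows from $n^{k+1}=-P_{k+1}^\perp(g^{k+1}+u^{k+1}+p^{k+1})$ and (11). ■

The coefficient of $\nu_k$ in (15) is exactly one, so the increments add up without being amplified.

*Lemma 5 (Length):* Assume (7) and $\Psi_1\le\Lambda$. Suppose that each $t\in\{1,\dots,k\}$ is regular and has $\hat x^t\in\Omega$. Then $\beta r_t^2\le E$ for these $t$, and

$$\beta\sum_{t=2}^ke_t^2\le4E,\qquad\sum_{t=2}^ke_t\le CS,\qquad\text{where } S=\ell+J\sqrt{E/\beta}. \tag{16}$$

*Proof:* See the Appendix. ■

*Theorem 1 (Convergence Without Convexity):* Let Assumptions 1–3 hold, let $x^0\in\mathcal N$, and suppose that (7) holds on $\Omega$. For every $a\ge1$ there is $C_*$, depending only on $a,\lambda,\sigma$, with the following property. If

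$$\beta\ge\max\Big\{\frac La,\ C_*\Big(\rho+\kappa JG+\kappa^2(E+G\ell)+\frac{\Gamma^2}{\Lambda-F(x^0)}\Big)\Big\},\qquad\Delta\ge C_*S, \tag{17}$$

then the iterates of (3)–(4) stay within $\Delta$ of $x^0$ and have finite length. They converge to a pair $(x^*,y^*)$ with $x^*\in\Omega$ and

$$P_{x^*}\big(\nabla F(x^*)+M^\top y^*\big)=0 .$$

In particular, $\operatorname{grad}F(x^*)=0$.

*Proof:* Take $C_*\ge1/\epsilon$, so that the lemmas apply. No constant $C$ below depends on $C_*$, and we enlarge $C_*$ finitely many times. By (17),

$$\kappa\sqrt{E/\beta}\le C_*^{-1/2},\qquad \beta r_0^2\le(\Lambda-F(x^0))/C_*\le E/C_* . \tag{18}$$

We prove by induction that every $k$ is regular and has $\hat x^k\in\Omega$.

For $k=0$ we have $\hat x^0=x^0\in\Omega$ and $|n^0|_\infty\le2G$. Thus (17) and (18) make $0$ regular when $C_*$ is large. Since $\mathcal L_0=F(x^0)$, inequalities (10), (11), and (18) give

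$$\Psi_1\le F(x^0)+C\beta r_0^2\le\Lambda .$$

Suppose that the claim holds up to $k$. Apply Lemma 5 and (18), using (11) for the terms $e_1$ and $e_{k+1}$. This yields

$$\beta\sum_{t=0}^kr_t^2\le CE,\qquad\sum_{t=1}^{k+1}e_t\le CS . \tag{19}$$

Sum the first inequality of (15), starting from $\nu_0\le G$, and insert the result in the second:

$$\kappa|n^{k+1}|_\infty\le2\kappa G+C\kappa^2G\ell+C(\kappa JG)\,\kappa\sqrt{E/\beta}+C\kappa^2E+C\beta\,\kappa\sqrt{E/\beta}\le C\,C_*^{-1/2}\beta .$$

Also, $\kappa r_{k+1}\le C\kappa r_k\le C\,C_*^{-1/2}$. Hence $k+1$ is regular for large $C_*$.

Lemma 3 now gives $F(\hat x^{k+1})\le\Psi_{k+1}\le\Psi_1\le\Lambda$. By (19) and Lemma 1, both $x^{k+1}$ and $\hat x^{k+1}$ lie within $CS\le\Delta$ of $x^0$. Therefore $\hat x^{k+1}\in\Omega$, which completes the induction.

Now (19) holds for all $k$. Since $y^k-y^{k-1}=\beta h_k$, both $x^k$ and $y^k$ have finite length and converge. We have $\hat x^k\to x^*$, and $\Omega$ is closed, so $x^*\in\Omega$. Apply $P_k$ to (9) and let $k\to\infty$ to obtain the stated equation. Finally, tangent vectors of $\mathcal N$ are tangent to $\mathcal M$ and lie in $\ker M$, so $\operatorname{grad}F(x^*)=0$. ■

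*Theorem 2 (Exponential Convergence Without Convexity):* Under the hypotheses of Theorem 1, let

$$c=\frac{m}{C\,(m+\beta)} .$$

1) If the PL inequality (8) holds on $\Omega$ and $E=\Lambda-F_*$, then $F(x^*)=F_*$ and, for all $k\ge1$,
$$\|x^k-x^*\|+\frac1\beta\|y^k-y^*\|\le\frac Cc\sqrt{\frac E\beta}\,(1+c)^{-k/2}. \tag{20}$$
If $\Delta=\infty$, then $x^*$ is a global minimizer of (P).
2) If $|F-F(x^*)|\le\|\operatorname{grad}F\|^2/(2m)$ holds only on a neighborhood of $x^*$ in $\mathcal N$, then the left side of (20) is $O((1+c)^{-k/2})$.

*Proof:* By (13) and (14), $\Psi_k$ decreases to $F(x^*)$. In case 1, $F(x^*)=F_*$ because $\operatorname{grad}F(x^*)=0$. For $k\ge2$, inequalities (13), (8), (12), and (14) give

$$\Psi_k-F_*\le C\Big(\beta+\frac{\beta^2}m\Big)e_k^2\le\frac1c(\Psi_{k-1}-\Psi_k), \tag{21}$$

and we may assume $c\le1$. Hence $\Psi_k-F_*\le E(1+c)^{1-k}$, and (14) yields

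$$e_{k+1}^2\le(4E/\beta)(1+c)^{1-k}.$$

The left side of (20) is at most $2\sum_{t>k}e_t$. Summing the geometric series, with $1-(1+c)^{-1/2}\ge c/4$, proves (20).

In case 2, $\hat x^k\to x^*$, so (21) holds for all large $k$ with $F_*=F(x^*)$. The same summation applies. ■

### B. Strongly Convex Problems

The penalty threshold, the feasible start, and the proximal term are needed only because of curvature and nonconvexity.

*Corollary 1 (Recovery of [1, Th. 3]):* If all variables are flat and $F$ is strongly convex, then undamped LC-ADMM converges exponentially for every $\beta>0$ and every start.

*Proof:* Without damping, $K$ may be singular. Both $M$ and $B$ vanish on $\ker K$, so each update minimizes $F$ exactly along $\ker K$. Eliminating this component leaves a strongly convex function with a Lipschitz gradient. The eliminated component is a Lipschitz function of the remaining one. A linear change of coordinates then makes $K=I$.

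For flat variables, Lemmas 1–3 use only the form (5), and for $k\ge1$ they do not use the start. Take $\kappa=\rho=0$ and $a=\max\{1,L/\beta\}$. Every $k\ge1$ is regular, and strong convexity gives (8) on all of $\mathcal N$. Therefore (21) holds with $F_*=\min_{\mathcal N}F$, and the summation after it applies with $\Psi_1-F_*$ in place of $E$. ■

## IV. Pose Graph Optimization

Let $F$ be the cost (1), distributed among the agents, with no constraints $D_ix_i=b_i$. It is a convex quadratic in the ambient coordinates, so Assumptions 2 and 3 hold with $\kappa=1$ and $\rho=0$. A feasible start is obtained by giving all holders of a pose the same guess.

Fix a spanning tree of the measurement graph. One root pose and the relative poses

$$Z_{pq}=R_p^\top R_q,\qquad z_{pq}=R_p^\top(t_q-t_p)$$

on the tree edges form global coordinates on $\mathcal N$. The cost does not depend on the root pose. A critical point is *nondegenerate* if the Hessian in the relative poses is nonsingular. By Taylor's theorem, the local inequality in part 2 of Theorem 2 holds at such a point.

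### A. Convergence From Any Feasible Guess

*Corollary 2:* Let $\Lambda'<\Lambda$. There is $\beta_0$ such that, for all $\beta\ge\beta_0$, all $x^0\in\mathcal N$ with $F(x^0)\le\Lambda'$, and $y^0=0$, iteration (3)–(4) converges to a critical point of cost at most $\Lambda$. The convergence is exponential if this point is nondegenerate. For $d=2$, any fixed weights $\tau_{pq}$, and Lebesgue-almost every $(\omega_{pq},\tilde R_{pq},\tilde t_{pq})$, all critical points are nondegenerate.

*Proof:* Take $\Delta=\infty$. A common translation of all copies preserves $F$, $\nabla F$, and the tangent spaces of $\mathcal N$. The part of $\Omega$ with root position zero is compact, because the measurement graph is connected. Hence $\nabla F$ is bounded on $\Omega$, and (7) holds by the covering argument after Definition 2. All quantities in (17) are bounded uniformly over the stated starts, so Theorems 1 and 2 apply.

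For the last claim, the term of a tree edge equals

$$\tau_{pq}\|z_{pq}\|^2-2\langle\omega_{pq}\tilde R_{pq},Z_{pq}\rangle-2\tau_{pq}\langle\tilde t_{pq},z_{pq}\rangle+\text{const}.$$

When $d=2$, the map $(\omega,\tilde R)\mapsto\omega\tilde R$ is a diffeomorphism onto the nonzero elements of the linear span of $\mathrm{SO}(2)$. Thus, with all other data fixed, the tree data add a general linear function of the relative poses to a fixed smooth function.

For any smooth function on a submanifold of a Euclidean space, adding almost any linear function makes every critical point nondegenerate [22, Ch. 1, Sec. 7]. The exceptional data form a projection of a closed set and are therefore measurable. Fubini's theorem finishes the proof. ■

If $\Lambda$ lies below every nonoptimal critical value, the limit is a global minimizer.

### B. The Undamped Iteration Near a Minimizer

We model a local solver by minimization over a fixed neighborhood.

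*Corollary 3:* Suppose that some pose is shared, and let $x^\circ$ be a nondegenerate local minimizer. There are compact neighborhoods $\mathcal W_i$ of $x_i^\circ$ and a number $\beta_0$ with the following property. Let $\beta\ge\beta_0$ and $y^0=0$, and let $x^0\in\mathcal N$ lie in a small neighborhood of $x^\circ$ that does not depend on $\beta$. Then undamped LC-ADMM, with each update minimized over $\mathcal W_i$, stays in the interior of these sets and converges exponentially to a rigid motion of $x^\circ$.

*Proof:* The kernel of the Hessian at $x^\circ$ consists of infinitesimal rigid motions, and a nonzero one moves every pose. Hence the Hessian of $f_i$ in the private poses of agent $i$ is positive definite.

By the implicit function theorem, we can choose $\mathcal W_i=\mathcal U_i\times\mathcal U_i'$ as follows. For shared poses $\xi_i\in\mathcal U_i$, the function $f_i(\xi_i,\cdot)$ has a unique minimizer $\pi_i(\xi_i)$ in $\mathcal U_i'$, which is interior and smooth in $\xi_i$. Extend $f_i(\xi_i,\pi_i(\xi_i))$ from $\mathcal U_i$ to a smooth, compactly supported function $\tilde f_i$ on the ambient space.

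The reduced problem with cost $\tilde F=\sum_i\tilde f_i$ has no private variables. Near the shared part $\xi^\circ$ of $x^\circ$, its cost and gradient norm equal those of $F$ at $(\xi,\pi(\xi))$. It therefore satisfies (8) there, with $F_*=F(x^\circ)$.

Choose $\Delta$ so that the points within $2\Delta$ of $\xi^\circ$ lie in this region and in the interior of $\prod_i\mathcal U_i$. Take $a=1$, and choose $E$ so small that $C_*S\le\Delta$ for all $\beta\ge m$. Put $\Lambda=F_*+E$. Consider starts with $\|\xi^0-\xi^\circ\|\le\Delta$ and $\tilde F(\xi^0)\le F_*+E/2$. For these, (17) holds for all large $\beta$.

By Theorems 1 and 2, every reduced trajectory with globally minimized updates stays in the interior of $\prod_i\mathcal U_i$ and converges exponentially. By induction on $k$, the restricted and unrestricted reduced updates have the same minimizers. The undamped iterates are therefore $(\xi_i^k,\pi_i(\xi_i^k))$, and they converge exponentially to a critical point. If the neighborhoods are small enough, nondegeneracy makes this point a rigid motion of $x^\circ$. ■

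### C. Failure Under Weaker Assumptions

*Example 1 (No Proximal Term):* Two agents share $t\in\mathbb R$, and agent 1 holds a private point $\xi=(\xi_1,\xi_2)$ on the unit circle. Let $f_1=\frac12t^2-t\xi_1$ and $f_2=\frac12t^2$. This problem is analytic with compact sublevel sets.

Let $z$ be the mean of the two copies, let $w=w_{12}$, and let $\varsigma=\operatorname{sgn}(\beta z-w)$. The undamped update with exact minimization gives $\xi=(\varsigma,0)$ and

$$z^+=\frac{\beta z+\varsigma/2}{1+\beta},\qquad w^+=\frac{w+\beta\varsigma/2}{1+\beta}.$$

For $\beta>1$, start both copies at $z=-\frac1{2(1+2\beta)}$, with $w=-\frac\beta{2(2+\beta)}$. Then $\varsigma=1$ and $(z^+,w^+)=-(z,w)$. By symmetry, the iteration cycles. These starts are feasible and bounded uniformly in $\beta$, so Theorem 1 is false without the proximal term.

*Example 2 (Infeasible Start):* Two agents with zero costs share a point on the unit circle. Start with antipodal copies, $w^0=(1,0)$, and $\beta>1$. The updates place the copies at $\mp w^k/\|w^k\|$. The multiplier then alternates between $(1,0)$ and $(1-\beta,0)$, and the copies never agree.

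## V. Conclusion

With Lipschitz gradients, a feasible start, a large fixed penalty, and a proximal term on private variables, the exponential convergence of LC-ADMM extends from strongly convex problems to manifold-constrained problems that satisfy a PL inequality. A general Łojasiewicz inequality gives convergence to a critical point. This answers the question of [1] for a class that includes chordal PGO.

Three limitations remain. The threshold (17) involves global quantities that may grow with the network, and we do not know whether its dependence on $\ell$ is necessary. In general the limit is only a first-order critical point. Finally, the geodesic rotation loss used in the experiments of [1] is not smooth at half-turns, so the global theorem does not cover it.

## Appendix

*Proof of Lemma 1:* Let $\bar x$ be the orthogonal projection of $x$ onto the solution set of $Mx=b$. Since $h\in\operatorname{Im}M$, we have $\|x-\bar x\|\le\|h\|/\sigma$ and $\|M^\top h\|\ge\sigma\|h\|$.

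By Assumption 1, $\bar x$ replaces the copies of each curved variable by their mean. Define $\hat x$ by using, for each such variable, the copy closest to that mean, and keep the flat part of $\bar x$. Then $\hat x\in\mathcal N$ and $\|\hat x-\bar x\|\le\|x-\bar x\|$, which proves the first claim.

For a curved copy, $(M^\top h)_{is}=\frac12\sum_j(x_{is}-x_{js})$, where the sum is over its links. By (2), the normal part has norm at most $\frac\kappa4\sum_j\|x_{is}-x_{js}\|^2$. Summing over copies counts each link twice and gives at most $\kappa\|h\|^2$. The last claim follows from the triangle inequality. ■

*Proof of Lemma 2:* Write $\delta=\delta_{k+1}$. By Assumption 3,

$$0\ge Q_k(x^{k+1})-Q_k(x^k)\ge\langle g^k+u^k+\beta M^\top h_k,\delta\rangle+\tfrac{\beta-\rho}2\|\delta\|^2 .$$

Substitute (9) and use (6), regularity, and $\|M^\top h_k\|\le\sqrt\lambda\,r_k$. This gives

$$\tfrac\beta2(1-2\epsilon)\|\delta\|^2\le2\sqrt\lambda\,\beta r_k\|\delta\|,$$

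so $\|\delta\|\le8\sqrt\lambda\,r_k$. Since $h_{k+1}=h_k+M\delta$, (11) follows.

Let $\eta=\hat x^k-x^k$. Then $M\eta=-h_k$ and $\|\eta\|\le2r_k/\sigma$. By (9),

$$F(\hat x^k)-\mathcal L_k=\big[F(\hat x^k)-F(x^k)-\langle g^k,\eta\rangle\big]-\langle p^k+n^k,\eta\rangle-\tfrac\beta2\|h_k\|^2 .$$

Each term has absolute value at most $C\beta r_k^2$, by $L\le a\beta$, (9), and (6).

Finally, let $v$ be a unit tangent vector of $\mathcal N$ at $\hat x^k$. Then $\langle u^k,v\rangle=0$ and $P_{\hat x^k}v=v$, so

$$\langle\nabla F(\hat x^k),v\rangle=\langle\nabla F(\hat x^k)-g^k-p^k-P_{\hat x^k}n^k,\,v\rangle\le C\beta r_k .$$

This proves (12). ■

*Proof of Lemma 3:* Inequality (13) follows from (12) whenever $A\ge C_1+1$. To prove (14), put

$$\delta=\delta_{k+1},\qquad\zeta=\delta_{k+1}-\delta_k,\qquad\gamma=g^{k+1}-g^k,\qquad\chi=\langle\gamma,\delta\rangle+\rho\|\delta\|^2 .$$

The function $F+\frac\rho2\|\cdot\|^2$ is convex with an $(L+\rho)$-Lipschitz gradient. Cocoercivity gives $\chi\ge0$ and

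$$\|\gamma\|\le\sqrt{(a+1)\beta\chi}+\epsilon\beta\|\delta\|.$$

Subtracting (9) at $k$ from (9) at $k+1$ yields

$$\gamma+\beta M^\top h_{k+1}+\beta B\zeta+n^{k+1}-n^k=0 . \tag{22}$$

First apply $P_{k+1}$ to (22). Since $\kappa\|h_{k+1}\|\le\sigma/2$, Lemma 1 and (6) give

$$\tfrac{\sigma\beta}2\|h_{k+1}\|\le\|\gamma\|+\beta\sqrt\lambda\|\zeta\|_B+\epsilon\beta\|\delta\| .$$

Hence, for a constant $C_2$ independent of $\epsilon$,

$$\beta\|h_{k+1}\|^2\le C_2\big(\chi+\beta\|\zeta\|_B^2+\epsilon\beta\|\delta\|^2\big). \tag{23}$$

Next take the inner product of (22) with $2\delta$. Use $M\delta=h_{k+1}-h_k$, the identity $2\langle v,v-v'\rangle=\|v\|^2-\|v'\|^2+\|v-v'\|^2$, and (6) at both $x^k$ and $x^{k+1}$. We obtain

$$\beta(r_{k+1}^2-r_k^2)+\beta\|M\delta\|^2+\beta\|\zeta\|_B^2+2\chi\le4\epsilon\beta\|\delta\|^2 . \tag{24}$$

Set $A=\max\{C_1+1,2C_2\}$. Add $A$ times (24) to (10), and use (23) to bound $2\beta\|h_{k+1}\|^2$:

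$$\Psi_{k+1}-\Psi_k\le-\tfrac\beta2\|\delta\|_B^2-A\beta\|M\delta\|^2-\beta\|h_{k+1}\|^2+5A\epsilon\beta\|\delta\|^2 .$$

Since $B+M^\top M\succeq I$, the choice $\epsilon=\min\{\sigma/2,1/(20A)\}$ proves (14). ■

*Proof of Lemma 5:* By (13) and (14), $\Lambda-E+\beta r_t^2\le\Psi_t\le\Lambda$ for $1\le t\le k$. This gives $\beta r_t^2\le E$, and summing (14) gives the first bound in (16).

For $2\le t\le k$, let $I_t=[\Psi_t,\Psi_t+\frac\beta4e_t^2]$. By (14), these intervals have disjoint interiors and lie in $[\Lambda-E,\Lambda]$. If $\tau\in I_t$, then $|\tau-F(\hat x^t)|\le C\beta e_t^2$ by (13). Using (7), (12), $\beta e_t^2\le4E$, and $\theta\ge\frac12$, we get

$$\operatorname{dist}(\tau,\mathcal V)^\theta\le\frac{C\beta e_t}\mu+(C\beta e_t^2)^\theta\le C\beta e_tW,\qquad W=\frac1\mu+\frac{E^{\theta-1/2}}{\sqrt\beta}.$$

Because $I_t$ has length $\beta e_t^2/4$, it follows that

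$$e_t\le CW\int_{I_t}\operatorname{dist}(\tau,\mathcal V)^{-\theta}\,d\tau .$$

The sum of these integrals is at most

$$\sum_{v\in\mathcal V}\int_{\Lambda-E}^\Lambda|\tau-v|^{-\theta}\,d\tau\le2JE^{1-\theta}.$$

Since $WJE^{1-\theta}=S$, the second bound in (16) follows. ■

## References

[1] K. Matsuka and S.-J. Chung, "Localized and incremental probabilistic inference for large-scale networked dynamical systems," *IEEE Trans. Robot.*, vol. 39, 2023.

[2] O. Shorinwa, T. Halsted, and M. Schwager, "Scalable distributed optimization with separable variables in multi-agent networks," in *Proc. Amer. Control Conf.*, 2020.

[3] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[4] A. Makhdoumi and A. Ozdaglar, "Convergence rate of distributed ADMM over networks," *IEEE Trans. Autom. Control*, vol. 62, 2017.

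[5] M. Ma, B. Li, and G. B. Giannakis, "Tight linear convergence rate of ADMM for decentralized optimization," arXiv:1905.10456, 2019.

[6] M. Maros and J. Jaldén, "On the Q-linear convergence of distributed generalized ADMM under non-strongly convex function components," arXiv:1805.01660, 2018.

[7] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, 2016.

[8] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *J. Sci. Comput.*, vol. 78, 2019.

[9] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, vol. 30, 2020.

[10] M. Hong, D. Hajinezhad, and M.-M. Zhao, "Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks," in *Proc. Int. Conf. Mach. Learn.*, 2017.

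[11] X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson, "Sublinear and linear convergence of modified ADMM for distributed nonconvex optimization," *IEEE Trans. Control Netw. Syst.*, vol. 10, 2023.

[12] J. Li, S. Ma, and T. Srivastava, "A Riemannian ADMM," arXiv:2211.02163, 2022.

[13] S. Chen, A. Garcia, M. Hong, and S. Shahrampour, "Decentralized Riemannian gradient descent on the Stiefel manifold," in *Proc. Int. Conf. Mach. Learn.*, 2021.

[14] K. Deng, J. Hu, and H. Wang, "Decentralized Douglas–Rachford splitting methods for smooth optimization over compact submanifolds," preprint, 2023.

[15] Y. Tian, K. Khosoussi, D. M. Rosen, and J. P. How, "Distributed certifiably correct pose-graph optimization," *IEEE Trans. Robot.*, vol. 37, 2021.

[16] T. Fan and T. Murphey, "Majorization minimization methods for distributed pose graph optimization with convergence guarantees," in *Proc. IEEE/RSJ Int. Conf. Intell. Robots Syst.*, 2020.

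[17] D. McGann, K. Lassak, and M. Kaess, "Asynchronous distributed smoothing and mapping via on-manifold consensus ADMM," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2024.

[18] S. Łojasiewicz, *Ensembles semi-analytiques*. IHES lecture notes, 1965.

[19] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[20] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[21] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," *Math. Program.*, vol. 202, 2023.

[22] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.
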